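# Single-loop minimax Q-learning for H∞ control of linear discrete-time systems without an admissible initial policy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Policy-iteration-based minimax Q-learning designs an H∞ controller from data, but it needs stabilizing initial gains, inner loops run to their limits, and a learning rate below a plant-dependent bound. We remove these three requirements for stabilizable linear systems with positive definite weights, measured disturbances, and persistently exciting off-policy data. The proposed method takes one critic step and one actor step per sample, while a discount factor rises from zero to one. For every attenuation level above the optimal level and all normalized learning rates in (0, 2), it converges exponentially to the saddle solution if the rise is slow enough. The required duration and the time constant are polynomial in the problem parameters. A fixed restart schedule gives exponential convergence without knowledge of these parameters. Sufficiently small relative errors in the data add an error of the same order. With exact data, a variant that is given no feasible level produces stabilizing controllers whose H∞ norms approach the optimal level at an algebraic rate. A scalar example shows that the original policy iteration can converge to a wrong solution from stabilizing gains.

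**Key words:** H∞ control; Zero-sum dynamic game; Minimax Q-learning; Off-policy learning; Persistence of excitation; Discount continuation

## 1 Introduction

Reinforcement learning computes feedback laws from observed transitions. A critic estimates the cost of the current policy, and an actor uses the estimate to improve that policy. In an online implementation, each should make one inexpensive update per sample, and neither should need tuning that depends on the unknown plant.

For plants subject to disturbances, H∞ control leads to a zero-sum game and a game algebraic Riccati equation (GARE) (Başar and Bernhard, 1995). Al-Tamimi et al. (2007) solved the GARE by value-iteration Q-learning. Their method starts from zero, but each iteration requires a least-squares fit and an exact saddle-point computation. Policy iteration methods (Kiumarsi et al., 2017; Luo et al., 2021) evaluate each policy completely and start from admissible gains. Nested policy gradient methods (Zhang et al., 2019; Bu et al., 2019) also need a stabilizing start.

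Li et al. (2022) made both steps of policy iteration recursive, using recursive least squares for the critic and gradient descent–ascent for the actor. Their Theorem 2 asserts convergence from stabilizing gains under two persistence of excitation (PE) conditions, if the learning rate is below a bound that involves the plant. Both inner loops must be run to their limits, so the theorem gives no rate in terms of samples. Moreover, the outer loop is Newton's method, and a stabilizing start does not ensure that it finds the right root (Section 5).

The closest single-loop result is due to Lee (2027). With a known model, one damped Bellman step and one gradient step per iteration converge linearly from the zero value matrix, without stabilizing gains. Both the policy step size and the ratio of the value step size to it must be sufficiently small, and the iteration can diverge when the ratio is large. Lee leaves open a practical rule for this ratio and the analysis of a sampled critic. For the one-player regulator, Na and Lee (2027) treat a model-based single loop with a stabilizing initial gain and a small actor step. Sforni et al. (2024) combine recursive model identification with small policy gradient steps.

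We obtain a step-size rule and a sampled critic by changing the recursion. Throughout, the plant is stabilizable, the weights are positive definite, the disturbance is measured, and the data satisfy one PE condition. The contributions are the following.

1. For every level $\gamma$ above the optimal level $\gamma^*$, we prove exponential convergence of a model-free method that takes one gradient step for the critic and one for the actor per sample. No admissible policy is needed. The two learning rates are arbitrary numbers in $(0,2)$, with no condition on their ratio. The only slow quantity is a discount factor that reaches one in finite time (Theorem 1), and a fixed restart schedule removes the need to tune it (Theorem 2).

2. With exact data, accuracy $\eta$ takes $\mathrm{poly}(\kappa)\log(1/\eta)$ samples, where $\kappa$ is the condition number in Eq. (3). A sufficiently small relative data error $\varepsilon$ adds $O(\varepsilon)$ to the result. Each sample costs $O(d^2)$ operations, where $d$ is the total number of states and inputs. The critic of Li et al. (2022) costs $O(d^4)$.

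3. With exact data and no known feasible level, we obtain stabilizing controllers with H∞ norm $\gamma^*+O((\log k/k)^b)$ after $k$ samples, for all large $k$. Here $b>0$ is an absolute constant (Theorem 3).

Several ingredients are known. The critic uses the residual gradient of Baird (1995), and the actor uses the minimal residual step length (Eisenstat et al., 1983). Lamperski (2020) and Perdomo et al. (2021) raised a discount factor in stages to find stabilizing regulators. The fact that a gain error disturbs the critic only to second order also underlies Theorem 1 of Lee (2027). We add bounds that hold uniformly over the discounted games, and a proof that the coupled sampled recursion follows their solutions at all the stated learning rates.

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\langle X,Y\rangle=\mathrm{tr}(X^{\rm T}Y)$. Inequalities between symmetric matrices refer to the semidefinite order. A matrix is Schur if its spectral radius is less than one. We write $t_+=\max(t,0)$. A quotient with zero denominator is read as zero.

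## 2 Problem statement

Consider the system

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\tag{1}$$

with state $x_k\in\mathbb R^n$, control $u_k\in\mathbb R^{m_1}$, and disturbance $w_k\in\mathbb R^{m_2}$. The matrices $A,B,D$ are unknown, and $(A,B)$ is stabilizable. Weights $S>0$ and $R>0$ are given.

If $A+BK_u$ is Schur, let $\mathcal G(K_u)$ be the $\ell_2$-gain from $w$ to $(S^{1/2}x,R^{1/2}u)$ under $u=K_ux$ and $x_0=0$. The optimal attenuation level is $\gamma^*=\inf\mathcal G(K_u)$. Until Section 4.3, a level $\gamma>\gamma^*$ is fixed.

Stack the variables as $v=(u,w)$ and $z=(x,v)\in\mathbb R^d$. A pair of policies is written $v=Kx$, and $K_u$ denotes the control rows of $K$. Define

$$G=[A\ \ B\ \ D],\quad C=\mathrm{diag}(S,R,-\gamma^2I),\quad J=\mathrm{diag}(I_{m_1},-I_{m_2}),\quad I_K=\begin{bmatrix}I\\K\end{bmatrix}.$$

For a Q-function $z^{\rm T}Hz$ with $H$ symmetric, subscripts denote blocks, and $H_v=[H_{vx}\ \ H_{vv}]$. The GARE and its gains can be written as

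$$H=C+G^{\rm T}PG,\qquad HI_K=\begin{bmatrix}P\\0\end{bmatrix}.\tag{2}$$

The *saddle solution* $(H^*,K^*,P^*)$ is the solution with $P^*\ge0$, $H^*_{ww}<0$, and $GI_{K^*}$ Schur. Its existence and uniqueness are classical and also follow from the proof of Lemma 1.

The learner receives transitions $(z_k,x_k^+)$ generated by arbitrary behavior policies. Along a single trajectory, $x_k^+=x_{k+1}$.

**Assumption 1** There is $\varepsilon\ge0$ such that $\|x_k^+-Gz_k\|\le\varepsilon\|z_k\|$ for all $k$. Exact data correspond to $\varepsilon=0$.

**Assumption 2 (PE)** There are an integer $\tau\ge1$ and $\mu\in(0,1]$ such that, for every $j\ge0$ and every symmetric $M$,

$$\sum_{k=j}^{j+\tau-1}\frac{(z_k^{\rm T}Mz_k)^2}{\|z_k\|^4}\ge\mu\|M\|^2.$$

Assumption 2 follows from the critic PE condition of Li et al. (2022). Indeed, for a stabilizing pair, their regressor is an invertible linear image of $z_kz_k^{\rm T}$. Their upper PE bound makes $z_k$ bounded, and their lower bound then gives Assumption 2.

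The assumption can also be met with just $d$ exact transitions whose vectors $z_i$ are linearly independent. One cycles through the transitions $(z_i+z_j,\,x_i^++x_j^+)$, $i\le j$. This suffices because a quadratic form that vanishes at every $z_i+z_j$ is zero. Lopez et al. (2023) use such a rank condition in batch Q-learning.

Let $P^\circ\ge S$ be the stabilizing solution of the regulator Riccati equation for $(A,B,S,R)$. Put

$$p=\|P^\circ\|_2,\qquad s=\lambda_{\min}(S),\qquad \theta=1-(\gamma^*/\gamma)^2.$$

For learning rates $\alpha,\beta\in(0,2)$, define

$$\kappa=\max\Big\{2,\,d,\,\|G\|,\,\|C\|,\,\|C^{-1}\|,\,p,\,\frac1\theta,\,\tau,\,\frac1\mu,\,\frac1{\alpha(2-\alpha)},\,\frac1{\beta(2-\beta)}\Big\}.\tag{3}$$

## 3 Offline analysis of discounted zero-sum linear quadratic games

The online method follows a family of games with discount factor $\rho\in[0,1]$. At $\rho=0$ the solution is known without a model. The next lemma shows that the whole family is well conditioned. Its proof works with $P^{-1}$, as is customary in H∞ synthesis (Gahinet and Apkarian, 1994), and uses the Joseph form of the Kalman covariance update.

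**Lemma 1** Let $\gamma>\gamma^*$. For every $\rho\in[0,1]$ there are matrices $H(\rho),K(\rho),P(\rho)$ with

$$H(\rho)=C+\rho G^{\rm T}P(\rho)G,\qquad H(\rho)I_{K(\rho)}=\begin{bmatrix}P(\rho)\\0\end{bmatrix},\tag{4}$$

that have the following properties, where $A_\rho=GI_{K(\rho)}$.

(i) $S\le P(\rho)\le\dfrac{4p}{\theta}I$, $\ H(\rho)_{uu}\ge R$, and $H(\rho)_{ww}\le-\dfrac{\theta s\gamma^2}{4p}I$.

(ii) $\Sigma_\rho:=\displaystyle\sum_{i\ge0}\rho^i(A_\rho^{\rm T})^iA_\rho^i\le\frac{32p^3}{\theta^2s^3}I$.

(iii) $\|H(\rho)-H(\rho')\|_2\le\dfrac{128p^4\|G\|_2^2}{\theta^3s^3}\,|\rho-\rho'|$.

(iv) $(H(0),K(0))=(C,0)$ and $(H(1),K(1))=(H^*,K^*)$.

**Proof** *Step 1: the one-step game.* For $Y>0$, put $\Psi(Y)=(S+A^{\rm T}Y^{-1}A)^{-1}$. Completing the square in $\Gamma$ gives

$$\Psi(Y)\le\Gamma Y\Gamma^{\rm T}+(I-\Gamma A)S^{-1}(I-\Gamma A)^{\rm T}$$

for every $\Gamma$, with equality at $\Gamma_Y=\Psi(Y)A^{\rm T}Y^{-1}$. Hence $\Psi$ is nondecreasing and concave, $\Psi\le S^{-1}$, and

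$$\Psi(Y')\le\Psi(Y)+\Gamma_Y(Y'-Y)\Gamma_Y^{\rm T}.\tag{5}$$

Let $W_\infty=BR^{-1}B^{\rm T}$ and $W_\gamma=W_\infty-\gamma^{-2}DD^{\rm T}$. Suppose that $X>\gamma^{-2}DD^{\rm T}$. Then $Y=X+W_\gamma>0$, and $H=C+G^{\rm T}X^{-1}G$ satisfies $H_{uu}\ge R$ and $H_{ww}<0$. For

$$K=-\mathrm{diag}(R,-\gamma^2I)^{-1}[B\ \ D]^{\rm T}Y^{-1}A,$$

substitution gives

$$GI_K=XY^{-1}A,\qquad HI_K=\begin{bmatrix}\Psi(Y)^{-1}\\0\end{bmatrix}.\tag{6}$$

In particular, $\min_u\max_w z^{\rm T}Hz=x^{\rm T}\Psi(Y)^{-1}x$.

*Step 2: a strict subsolution.* Define $\gamma_1>\gamma^*$ by $\gamma_1^2=(1-\theta/2)\gamma^2$, and choose a stabilizing $K_u$ with $\mathcal G(K_u)<\gamma_1$. By the strict bounded real lemma (Gahinet and Apkarian, 1994), there is $X_1>0$ such that

$$x^{\rm T}Sx+u^{\rm T}Ru-\gamma_1^2\|w\|^2+(Gz)^{\rm T}X_1^{-1}Gz<x^{\rm T}X_1^{-1}x$$

for all $z\ne0$ with $u=K_ux$. Taking $x=0$ gives $X_1>\gamma_1^{-2}DD^{\rm T}$. Step 1 at level $\gamma_1$ then gives $\Psi(X_1+W_{\gamma_1})\ge X_1$.

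The matrix $X^\circ=(P^\circ)^{-1}$ satisfies $X^\circ=\Psi(X^\circ+W_\infty)$. Therefore

$$\Psi\big(\tfrac12X^\circ+W_\infty\big)\ge\Psi\big(\tfrac12(X^\circ+W_\infty)\big)=(2P^\circ-S)^{-1}\ge\tfrac12X^\circ+\tfrac14X^\circ SX^\circ.$$

Put $\bar X=(1-\theta/2)X_1+(\theta/4)X^\circ$. Then

$$\bar X+W_\gamma=(1-\tfrac\theta2)(X_1+W_{\gamma_1})+\tfrac\theta2\big(\tfrac12X^\circ+W_\infty\big).$$

Using $X^\circ\ge I/p$ and the concavity of $\Psi$, we obtain

$$\bar X\ge\gamma^{-2}DD^{\rm T}+\frac{\theta}{4p}I,\qquad \Psi(\bar X+W_\gamma)\ge\bar X+\frac{\theta s}{8p^2}I.\tag{7}$$

*Step 3: existence and (i).* For $\rho=0$, take $(H,K,P)=(C,0,S)$, which satisfies (i) and (ii). Let $\rho>0$. By (7), the nondecreasing map $X\mapsto\Psi(X/\rho+W_\gamma)$ sends the order interval $[\bar X,S^{-1}]$ into itself. Its iterates from $S^{-1}$ therefore decrease to a fixed point $X$ in this interval.

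Put $P=P(\rho)=X^{-1}$. Step 1, applied to $X/\rho$, gives Eq. (4). The bounds on $P$ and $H(\rho)_{uu}$ are immediate. Also,

$$X-\gamma^{-2}DD^{\rm T}\ge\frac{\theta}{4p}I\ge\frac{\theta s}{4p}X.$$

Thus $D^{\rm T}PD\le(1-\theta s/(4p))\gamma^2I$, which proves (i).

*Step 4: proof of (ii).* Let $Y=X/\rho+W_\gamma$. By Eq. (6), $A_\rho=\rho^{-1}XY^{-1}A$, so $\Gamma_Y=\rho XA_\rho^{\rm T}P$. Inequalities (5) and (7) give

$$\bar X+\frac{\theta s}{8p^2}I\le\Psi(\bar X/\rho+W_\gamma)\le X-\rho^{-1}\Gamma_Y(X-\bar X)\Gamma_Y^{\rm T}.$$

Consequently, $V=P(X-\bar X)P$ satisfies

$$0\le V\le P,\qquad V\ge\rho A_\rho^{\rm T}VA_\rho+\frac{\theta s^3}{8p^2}I.$$

Iterating the last inequality proves (ii). In particular, $\sqrt\rho A_\rho$ is Schur.

*Step 5: proof of (iii) and (iv).* Let $\rho'\le\rho$ and $Z=\rho P(\rho)-\rho'P(\rho')$. By Eq. (4),

$$P(\rho)-P(\rho')=I_{K(\rho')}^{\rm T}\big(H(\rho)-H(\rho')\big)I_{K(\rho)}=A_{\rho'}^{\rm T}ZA_\rho.\tag{8}$$

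Hence $Z=(\rho-\rho')P(\rho)+\rho'A_{\rho'}^{\rm T}ZA_\rho$, and so

$$Z=(\rho-\rho')\sum_{i\ge0}(\rho')^i(A_{\rho'}^{\rm T})^iP(\rho)A_\rho^i.$$

Since $\rho'\le\sqrt{\rho\rho'}$, the Cauchy–Schwarz inequality gives

$$\|Z\|_2\le(\rho-\rho')\|P(\rho)\|_2\,\|\Sigma_\rho\|_2^{1/2}\|\Sigma_{\rho'}\|_2^{1/2}.$$

As $H(\rho)-H(\rho')=G^{\rm T}ZG$, this proves (iii).

At $\rho=1$ we have constructed a saddle solution. For two saddle solutions with closed-loop matrices $F$ and $F'$, the computation in Eq. (8) gives $P-P'=F'^{\rm T}(P-P')F$. Both matrices are Schur, so $P=P'$. This proves uniqueness and (iv). □

## 4 Online single-loop minimax Q-learning method

### 4.1 Derivation of the algorithm

Let $(H_k,K_k)$ be the current estimate and $\rho_k$ the current discount factor. Define

$$y_k=I_{K_k}x_k^+,\qquad \psi_k=z_kz_k^{\rm T}-\rho_ky_ky_k^{\rm T},\qquad \delta_k=\langle H_k,\psi_k\rangle-z_k^{\rm T}Cz_k.$$

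The number $\delta_k$ is the Bellman residual of the sample. The critic takes a normalized gradient step on $\delta_k^2/2$:

$$H_{k+1}=H_k-\alpha\,\frac{\delta_k\psi_k}{\|z_k\|^4+\|y_k\|^4}.\tag{9}$$

For the actor, define

$$g_k=(H_k)_vI_{K_k}x_k,\qquad q_k=(H_k)_{vv}Jg_k.$$

The vector $g_k$ is half the gradient of the estimated Q-function with respect to $v$, at $v=K_kx_k$. The direction $-Jg_k$ means descent for the controller and ascent for the disturbance, as in Li et al. (2022). We move along it by $\beta$ times the length that minimizes the norm of the new gradient at $x_k$:

$$K_{k+1}=K_k-\beta\,\frac{g_k^{\rm T}q_k}{\|q_k\|^2\|x_k\|^2}\,Jg_kx_k^{\rm T}.\tag{10}$$

**Algorithm 1** Single-loop minimax Q-learning with ramp length $T$

1. Choose $\alpha,\beta\in(0,2)$ and an integer $T\ge1$. Set $H_0=C$ and $K_0=0$.
2. For $k=0,1,\dots$, read $(z_k,x_k^+)$, set $\rho_k=\min(k/T,1)$, and apply Eqs. (9) and (10) once each.

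A step takes $O(d^2)$ operations and memory. No matrix is inverted and no past sample is stored.

### 4.2 Convergence analysis

Both updates are handled by one lemma. It is a perturbed, nonlinear form of the usual PE argument for normalized gradient laws (Ioannou and Fidan, 2006).

**Lemma 2** Let $e_{i+1}=e_i+\Delta_i+f_i$, $0\le i<\tau$, in a Euclidean space. Suppose that linear maps $L_i$ of operator norm at most one and numbers $a_1,a_2\in(0,1]$ satisfy

$$\|e_i+\Delta_i\|^2\le\|e_i\|^2-a_1\|L_ie_i\|^2,\qquad \|\Delta_i\|\le2\|L_ie_i\|,\qquad \sum_i\|L_ie_0\|^2\ge a_2\|e_0\|^2.$$

Then, with $\omega=a_1a_2/(144\tau^2)$,

$$\|e_\tau\|\le(1-\omega)\|e_0\|+2\sum_i\|f_i\|.$$

**Proof** Put $r=\|e_0\|$, $F=\sum_i\|f_i\|$, and $\sigma=(\sum_i\|L_ie_i\|^2)^{1/2}$. We have $\|e_i+\Delta_i\|\le r+\sum_{l<i}\|f_l\|$. Expanding $\|e_{i+1}\|^2$ and summing gives

$$\|e_\tau\|^2\le(r+F)^2-a_1\sigma^2.$$

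This settles the case $r=0$, so let $r>0$. Since $\|e_i-e_0\|\le2\sqrt\tau\,\sigma+F$, the triangle inequality gives

$$\sqrt{a_2}\,r\le\sigma+\sqrt\tau\,(2\sqrt\tau\,\sigma+F)\le3\tau\sigma+\sqrt\tau F.$$

If $2\sqrt\tau F\le\sqrt{a_2}\,r$, then $F\le r$ and $\sigma\ge\sqrt{a_2}\,r/(6\tau)$. Hence

$$\|e_\tau\|\le r+F-\frac{a_1\sigma^2}{2(r+F)}\le(1-\omega)r+F.$$

Otherwise $\omega r\le F$, and $\|e_\tau\|\le r+F\le(1-\omega)r+2F$. □

**Theorem 1** There is an absolute constant $a\ge1$ with the following property. Let $\gamma>\gamma^*$ and $\alpha,\beta\in(0,2)$, let Assumptions 1 and 2 hold, and put $N=\kappa^a$. If $T\ge N$ and $\varepsilon\le1/N$, then Algorithm 1 satisfies

$$\|H_k-H(\rho_k)\|+\|K_k-K(\rho_k)\|\le N\Big(\frac1T\,\mathrm e^{-(k-T)_+/N}+\varepsilon\Big)\tag{11}$$

for all $k\ge0$. In particular, if $\varepsilon=0$, then $(H_k,K_k)$ converges exponentially to $(H^*,K^*)$.

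**Proof** The letter $c$ denotes a number between 1 and an absolute power of $\kappa$, which may change from line to line. Numbered constants $c_i$ are of the same kind. None of them depends on $k$, $T$, or $\varepsilon$.

For symmetric $H$, we have $v^{\rm T}JH_{vv}v=u^{\rm T}H_{uu}u-w^{\rm T}H_{ww}w$. Lemma 1 therefore gives

$$v^{\rm T}JH(\rho)_{vv}v\ge\|v\|^2/c,$$

and so $\|H(\rho)_{vv}^{-1}\|\le c$. Since $K(\rho)=-H(\rho)_{vv}^{-1}H(\rho)_{vx}$, both $H(\rho)$ and $K(\rho)$ are bounded by $c$ and are $c$-Lipschitz in $\rho$.

Define the errors

$$\tilde H_k=H_k-H(\rho_k),\qquad \tilde K_k=K_k-K(\rho_k),\qquad E_k=(H_k)_vI_{K_k}.$$

Put $h_k=\|\tilde H_k\|$ and $r_k=h_k+\|E_k\|$, so that $r_0=0$. Let $\xi_k=\varepsilon+1/T$ for $k<T$ and $\xi_k=\varepsilon$ for $k\ge T$. The sequence $\xi_k$ is nonincreasing, and $\rho_{k+1}-\rho_k\le\xi_k$.

*Step 1: one sample.* Suppose that $r_k+\xi_k\le1/c_1$. For $c_1$ large enough,

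$$\|H_k\|\le c,\qquad v^{\rm T}J(H_k)_{vv}v\ge\|v\|^2/c.\tag{12}$$

By Eq. (4), $E_k=(\tilde H_k)_vI_{K(\rho_k)}+(H_k)_{vv}\tilde K_k$. Consequently,

$$\|\tilde K_k\|\le cr_k,\qquad \|K_k\|\le c,\qquad \|y_k\|\le c\|z_k\|.\tag{13}$$

For the critic, Eq. (4) gives $\delta_k=\langle\tilde H_k,\psi_k\rangle+b_k$, where

$$b_k=\rho_k\Big[(Gz_k)^{\rm T}P(\rho_k)Gz_k-(x_k^+)^{\rm T}\big(P(\rho_k)+\tilde K_k^{\rm T}H(\rho_k)_{vv}\tilde K_k\big)x_k^+\Big].$$

There is no term linear in $\tilde K_k$, so $|b_k|\le c(\varepsilon+r_k^2)\|z_k\|^2$. Put

$$\phi_k=\psi_k/(\|z_k\|^4+\|y_k\|^4)^{1/2}.$$

Then $\|\phi_k\|\le1$, because $\|\psi_k\|^2=\|z_k\|^4+\rho_k^2\|y_k\|^4-2\rho_k(z_k^{\rm T}y_k)^2$. Eq. (9) and the Lipschitz bound give

$$\tilde H_{k+1}=\tilde H_k-\alpha\langle\phi_k,\tilde H_k\rangle\phi_k+f_k,\qquad \|f_k\|\le c(r_k^2+\xi_k),\tag{14}$$

where

$$\big\|\tilde H_k-\alpha\langle\phi_k,\tilde H_k\rangle\phi_k\big\|^2\le h_k^2-\alpha(2-\alpha)\langle\phi_k,\tilde H_k\rangle^2.\tag{15}$$

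Eq. (9) also gives $\|H_{k+1}-H_k\|\le c(h_k+r_k^2+\xi_k)$.

For the actor, $g_k=E_kx_k$. Applying (12) to $v=Jg_k$ gives $g_k^{\rm T}q_k\ge\|g_k\|^2/c$ and $\|q_k\|\le c\|g_k\|$. Let

$$\Delta_k=(H_k)_{vv}(K_{k+1}-K_k)=-\beta\,\frac{g_k^{\rm T}q_k}{\|q_k\|^2\|x_k\|^2}\,q_kx_k^{\rm T}.$$

Then $\|\Delta_k\|\le2\|E_kx_k\|/\|x_k\|$, and

$$\|E_k+\Delta_k\|^2=\|E_k\|^2-\beta(2-\beta)\frac{(g_k^{\rm T}q_k)^2}{\|q_k\|^2\|x_k\|^2}\le\|E_k\|^2-\frac{\|E_kx_k\|^2}{c\|x_k\|^2}.\tag{16}$$

The bound on $\Delta_k$ and (12) imply $\|K_{k+1}\|\le c$. With $f_k'=(H_{k+1}-H_k)_vI_{K_{k+1}}$, we obtain

$$E_{k+1}=E_k+\Delta_k+f_k',\qquad \|f_k'\|\le c(h_k+r_k^2+\xi_k).\tag{17}$$

*Step 2: growth within a window.* Fix $j$ and write $\xi=\xi_j$. Let $j\le k\le j+\tau$. Suppose that $r_i\le\eta$ for $j\le i<k$, where $\eta+\xi\le1/c_1$. By (14) and (15),

$$h_i\le h_j+c(\eta^2+\xi),\qquad j\le i\le k.\tag{18}$$

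Together with (16) and (17), this gives $r_k\le c_2(r_j+\xi+\eta^2)$.

Now take $\eta=2c_2(r_j+\xi)$ and assume

$$r_j+\xi\le1/c_3,\tag{19}$$

with $c_3$ so large that $\eta+\xi\le1/c_1$ and $c_2\eta\le1/2$. Then $c_2(r_j+\xi+\eta^2)\le\eta$. By induction, $r_k\le\eta$ for all $j\le k\le j+\tau$.

*Step 3: excitation within the window.* Continue to assume (19). Let $\rho=\rho_j$ and $\Phi=I_{K(\rho)}G$, and define $\mathcal LM=M-\rho\Phi^{\rm T}M\Phi$ on symmetric matrices. For $i\ge1$ we have $\Phi^i=I_{K(\rho)}A_\rho^{i-1}G$. By Lemma 1(ii), $\mathcal L$ is invertible, and its inverse has operator norm at most

$$\sum_{i\ge0}\rho^i\|\Phi^i\|_2^2\le1+c\,\mathrm{tr}\,\Sigma_\rho\le c.$$

For $j\le k<j+\tau$, we have $|\rho_k-\rho|\le\tau\xi$. Assumption 1 and (13) give $\|y_k-\Phi z_k\|\le c(\eta+\xi)\|z_k\|$. Hence

$$\big|\langle M,\psi_k\rangle-z_k^{\rm T}(\mathcal LM)z_k\big|\le c(\eta+\xi)\|M\|\,\|z_k\|^2.$$

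By Assumption 2 and the triangle inequality,

$$\Big(\sum_{k=j}^{j+\tau-1}\frac{\langle M,\psi_k\rangle^2}{\|z_k\|^4}\Big)^{1/2}\ge\sqrt\mu\,\|\mathcal LM\|-c(\eta+\xi)\|M\|.$$

The constants here do not depend on $c_3$. We may thus enlarge $c_3$ so that the subtracted term is at most half the first term. Using $\|y_k\|\le c\|z_k\|$, we get

$$\sum_{k=j}^{j+\tau-1}\langle M,\phi_k\rangle^2\ge\|M\|^2/c.\tag{20}$$

Next, apply Assumption 2 to $M=\mathrm{diag}(\ell\ell^{\rm T},0)$ with $\ell\in\mathbb R^n$. Since

$$\frac{(\ell^{\rm T}x_k)^4}{\|z_k\|^4}\le\|\ell\|^2\frac{(\ell^{\rm T}x_k)^2}{\|x_k\|^2},$$

we obtain $\sum_k(\ell^{\rm T}x_k)^2/\|x_k\|^2\ge\mu\|\ell\|^2$. Summing over the rows $\ell^{\rm T}$ of $E_j$ gives

$$\sum_{k=j}^{j+\tau-1}\frac{\|E_jx_k\|^2}{\|x_k\|^2}\ge\mu\|E_j\|^2.\tag{21}$$

*Step 4: contraction over a window.* Apply Lemma 2 to (14) with $L_kM=\langle\phi_k,M\rangle$, and to (17) with $L_kE=Ex_k/\|x_k\|$. Its hypotheses were verified in Steps 1 and 3. Using (18) and $\eta^2\le c(r_j^2+\xi)$, we find $\omega\in[1/c,1]$ such that, under (19),

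$$h_{j+\tau}\le(1-\omega)h_j+c_4(r_j^2+\xi_j),$$

$$\|E_{j+\tau}\|\le(1-\omega)\|E_j\|+c_4(h_j+r_j^2+\xi_j).$$

The linear part of this system is triangular, which is why no relation between $\alpha$ and $\beta$ is needed. Put $U_j=\|E_j\|+(2c_4/\omega)h_j$. Then $U_j\ge r_j$ and

$$U_{j+\tau}\le(1-\omega/2)U_j+c_5(U_j^2+\xi_j).\tag{22}$$

*Step 5: conclusion.* Let $\bar U=\min\{1/(2c_3),\,\omega/(4c_5)\}$. For a sufficiently large absolute constant $a$,

$$\xi_0\le2/N\le\omega\bar U/(4c_5).$$

If $U_j\le\bar U$, then (19) holds, and (22) gives

$$U_{j+\tau}\le(1-\omega/4)U_j+c_5\xi_j\le\bar U.$$

Since $U_0=0$, this inequality holds at every multiple $j$ of $\tau$. Let $T'$ be the least multiple of $\tau$ with $T'\ge T$. Summing the recursion yields, for these $j$,

$$U_j\le\frac{4c_5}{\omega}\Big(\varepsilon+\frac1T(1-\omega/4)^{(j-T')_+/\tau}\Big).$$

For $j\le k<j+\tau$, Step 2 gives $r_k\le2c_2(U_j+\xi_j)$. Also, $(j-T')_+\ge(k-T)_+-2\tau$, and $\xi_j=\varepsilon$ unless $k<T+\tau$. Therefore

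$$r_k\le c\Big(\varepsilon+\frac1T\,\mathrm e^{-\omega(k-T)_+/(4\tau)}\Big).$$

Together with (13), this proves (11) after one further enlargement of $a$. □

The ramp length is the only parameter in Theorem 1 whose choice depends on the plant or on the PE constants. The standard doubling device removes it.

**Algorithm 2** Minimax Q-learning with a fixed restart schedule

1. Choose $\alpha,\beta\in(0,2)$, for example $\alpha=\beta=1$.
2. For $T=1,2,4,\dots$, run Algorithm 1 afresh with ramp length $T$ on the next $2T$ samples.
3. After $k$ samples, report the final iterate $(\hat H_k,\hat K_k)$ of the last completed run.

**Theorem 2** Let $\gamma>\gamma^*$, and let Assumptions 1 and 2 hold with $\varepsilon\le1/N$, where $N=\kappa^a$. Then Algorithm 2 satisfies

$$\|\hat H_k-H^*\|+\|\hat K_k-K^*\|\le\mathrm e^{-k/(8N)}+N\varepsilon\qquad\text{for all }k\ge8N.$$

**Proof** Let $T$ be the ramp length of the last completed run. The next run ends after $8T-2$ samples in total, so $T>k/8\ge N$. Both assumptions are invariant under time shifts. Applying (11) at step $2T$ of the completed run bounds the error by $(N/T)\mathrm e^{-T/N}+N\varepsilon$, which gives the claim. □

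### 4.3 Learning the optimal attenuation level

If the plant is unknown, a level $\gamma>\gamma^*$ may be unknown as well. We now search for it by bisection, using a test that needs only data.

A *trial* at level $\gamma$ with length $T$ runs Algorithm 1 for $2T$ samples. Let $(H,K)$ be the result, and put $P=I_K^{\rm T}HI_K$. The trial is *accepted* if the following conditions hold.

(a) $P\ge0$.

(b) $z^{\rm T}Hz\le x^{\rm T}Px+\|z\|^2/T$ for all $z=(x,K_ux,w)$.

(c) $\big|z_k^{\rm T}(C-H)z_k+(x_k^+)^{\rm T}Px_k^+\big|\le\|z_k\|^2/T$ for each of the next $T$ samples.

Conditions (a) and (b) are semidefiniteness tests. They cost $O(d^3)$ operations once per trial.

**Algorithm 3** Minimax Q-learning without a prescribed level

1. Choose $\alpha,\beta\in(0,2)$. For $T=2,4,8,\dots$, carry out steps 2 and 3.
2. Starting from the interval $[0,\log_2T]$, perform $\log_2T$ trials of length $T$, each at the current midpoint. Keep the lower half after an acceptance and the upper half after a rejection.
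3. Report the control gain of the last accepted trial. If there is none, keep the previous report.

**Theorem 3** Let Assumptions 1 and 2 hold with $\varepsilon=0$, and put $b=1/(6a)$. For all sufficiently large $k$, the gain $\hat K_{u,k}$ reported by Algorithm 3 after $k$ samples is stabilizing, and

$$\mathcal G(\hat K_{u,k})\le\gamma^*+O\big((\log k/k)^b\big).$$

The threshold on $k$ and the implied constant depend only on $A,B,D,S,R,\tau,\mu,\alpha,\beta$.

**Proof** First we show that an accepted trial gives a good controller. Let $T\ge\tau$. Condition (c) and Assumption 2 imply

$$\|C+G^{\rm T}PG-H\|\le\sqrt{\tau/\mu}\,/T.$$

Put $\zeta=(1+\sqrt{\tau/\mu})/T$ and $\lambda=\min\{s,\lambda_{\min}(R)\}$, and let $T$ be so large that $\zeta\le\lambda/2$. By (b), every $z$ with $u=K_ux$ satisfies

$$(1-\zeta/\lambda)(x^{\rm T}Sx+u^{\rm T}Ru)+(Gz)^{\rm T}PGz-x^{\rm T}Px\le(\gamma^2+\zeta)\|w\|^2.$$

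Sum this inequality along closed-loop trajectories and use (a). With $w=0$, every trajectory is square summable, so $A+BK_u$ is Schur. With $x_0=0$, we obtain

$$\mathcal G(K_u)^2\le\frac{\gamma^2+\zeta}{1-\zeta/\lambda}.\tag{23}$$

Next we show that, for large $T$, every trial with $\gamma^*+T^{-b}\le\gamma\le\log_2T$ is accepted. Uniformly over these levels,

$$\|C\|=O(\log^2T),\qquad \|C^{-1}\|=O(T^{2b}),\qquad \frac1\theta\le\frac{\gamma}{\gamma-\gamma^*}\le T^b\log_2T.$$

For large $T$ we thus have $\kappa\le T^{3b}$ and $N\le\sqrt T$. By Theorem 1, $(H,K)$ lies within $\mathrm e^{-\sqrt T}$ of the saddle solution at level $\gamma$.

At the saddle solution, $P^*\ge S$ and $C+G^{\rm T}P^*G-H^*=0$. Furthermore,

$$z^{\rm T}H^*z=x^{\rm T}P^*x+(v-K^*x)^{\rm T}H^*_{vv}(v-K^*x)\le x^{\rm T}P^*x$$

whenever $u=K_u^*x$, because $H^*_{ww}<0$. The matrices tested in (a)–(c) are polynomials of fixed degree in $(H,K)$. By Lemma 1, $\|H^*\|$ and $\|K^*\|$ are bounded by a fixed power of $T$. The tested matrices therefore differ from their saddle values by at most a fixed power of $T$ times $\mathrm e^{-\sqrt T}$. This is eventually smaller than $\min\{s,1/T\}$, so the trial is accepted.

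It follows that, for large $T$, the lower end of the bisection interval stays below $\gamma^*+T^{-b}$. The final upper end is then at most

$$\gamma^*+T^{-b}+(\log_2T)/T.$$

This is less than $\log_2T$ for large $T$, so the final upper end is the level of the last accepted trial. Since $b\le1/6$, inequality (23) gives $\mathcal G(K_u)\le\gamma^*+O(T^{-b})$.

Finally, the stage of length $T$ uses $3T\log_2T$ samples. If it is the last completed stage at time $k$, then $T\le k=O(T\log T)$. Hence $1/T=O(\log k/k)$, which proves the theorem. □

## 5 Analytical example

This example can be checked by hand. Take

$$A=\tfrac23,\qquad B=D=S=1,\qquad R=36,\qquad \gamma^2=12.$$

The controller $u=-x/12$ has squared gain $36/5<12$, so $\gamma>\gamma^*$. The GARE is

$$f(P):=1+\frac{8P}{18-P}-P=0.$$

It has two roots, and both satisfy $\gamma^2-P>0$.

| Root | Control | Disturbance | Closed-loop coefficient |
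|---|---|---|---|
| $P=2$ (saddle solution) | $u=-x/24$ | $w=x/8$ | $3/4$ |
| $P=9$ | $u=-x/3$ | $w=x$ | $4/3$ |

Start the policy iteration of Li et al. (2022) from $u=-x/2$ and $w=0$. This pair is stabilizing, with closed-loop coefficient $1/6$, and its value is $P=72/7\in(9,12)$. The later values are the Newton iterates of $f$. Since $f$ is convex and increasing on $(6,18)$, they decrease to the wrong root $9$.

Every evaluation equation along the way has a unique solution, and every improvement problem is strictly convex–concave. Excitation and a small learning rate therefore cannot prevent this outcome. The last assertion of their Theorem 2 needs either a stronger initial condition or a different algorithm. Difficulties of Newton's method with indefinite Riccati equations are known in continuous time (Lanzon et al., 2008).

For the same plant, the discounted equation is $\rho P^2-(18-7\rho)P+18=0$. The branch in Lemma 1 is

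$$P(\rho)=\frac{36}{18-7\rho+\sqrt{(18-7\rho)^2-72\rho}}.$$

It rises from $1$ to $2$, while the other root never falls below $9$. With exact PE data, Algorithm 2 converges to the gains $(-1/24,\,1/8)$ for all $\alpha,\beta\in(0,2)$.

The example also shows that the order $\varepsilon$ in Theorems 1 and 2 cannot be improved. Exact data from the plant with $A+\varepsilon$ in place of $A$ satisfy Assumption 1 for both plants. The saddle disturbance gain is $3AP^*/(2(18-P^*))$, and its derivative with respect to $A$ is positive because $\mathrm dP^*/\mathrm dA=48/7$. Thus the same data fit two plants whose saddle gains differ by order $\varepsilon$.

## 6 Conclusions

For stabilizable systems with positive definite weights and exact, persistently exciting data, minimax Q-learning can reach the saddle solution exponentially at every level $\gamma>\gamma^*$, with one critic step and one actor step per sample. It needs no admissible initial policy and no plant-dependent tuning. Small relative data errors cause a proportional error in the gains. With exact data, the optimal attenuation level can also be approached without a known feasible level.

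The guarantees are off-policy: they concern the learned gains, and they do not assert stability of the plant during data collection. The disturbance must be measured and must take part in the excitation. The exponent $a$ has not been optimized, and batch methods can use fewer samples at the cost of storing data and solving linear systems. Sharp exponents and exact convergence under stochastic process noise remain open for this method.
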